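\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\wm}{w_{\max}}
\newcommand{\kl}{\mathrm{kl}}

\title{Tight Worst-Case Regret of Thompson Sampling for Combinatorial\\ Sleeping Semi-bandits with Fairness Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study TSCSF-B, the Thompson sampling algorithm of Huang et al.\ (2020) for combinatorial sleeping semi-bandits with long-term fairness constraints. For $N$ arms, at most $m$ pulls per round, weights at most $1$ and tradeoff parameter $\eta$, they state a time-averaged regret bound of $\frac{N}{2\eta}+O\big(\frac{\sqrt{mNT\ln T}}{T}\big)$. We prove that the same algorithm has regret at most
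\[
\frac{\min\{m,N/2\}}{\eta}+\frac{3\sqrt{mNT\,(6+\ln(N/m))}}{T}.
\]
Thus the logarithm of the horizon disappears, and the cost of fairness scales with $m$ instead of $N$. A matching lower bound shows that this bound, capped at $m$, is the exact order of the algorithm's worst-case regret for every $T$, every $\eta$ and all $N\ge 3m$. Finally, we show that the total fairness violation is $O(\sqrt T)$ for every feasible requirement, without Slater's condition.
\end{abstract}

\section{Introduction}

This paper concerns the \emph{combinatorial sleeping multi-armed bandit problem with long-term fairness constraints (CSMAB-F)} \cite{li}. In each round an agent sees which of $N$ arms are available, pulls at most $m$ of them, and observes their individual rewards. It seeks a large total reward, but owes each arm a prescribed fraction of the rounds. A typical example is a wireless scheduler that must give a minimum service rate to users who are only sometimes reachable.

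Both \emph{Upper Confidence Bound (UCB)} and \emph{Thompson Sampling (TS)} methods have been applied to this problem. Li et al.\ \cite{li} combined UCB with virtual queues in an algorithm called LFG. Huang et al.\ \cite{huang20} replaced the confidence bounds by samples from beta posteriors, and found that the resulting algorithm, TSCSF-B, does better in experiments. Their main theorem bounds its time-averaged regret, for $T>1$, by
\begin{equation}\label{eq:old}
\frac{N}{2\eta}+\frac{4\wm\sqrt{mNT\ln T}+2.51\wm N}{T},
\end{equation}
where $\wm$ bounds the arm weights and $\eta$ trades fairness against reward. This has the same order as the bound for LFG.

We show that neither term of (\ref{eq:old}) is tight, and we determine the correct order of both. Our contributions are as follows.
\begin{itemize}
\item Without changing the algorithm, we replace $N/2$ by at most $\min\{m,N/2\}$ in the first term, and $4\sqrt{\ln T}$ by $3\sqrt{6+\ln(N/m)}$ in the second (Theorem~\ref{thm:upper}). The new bound is numerically smaller whenever (\ref{eq:old}) is nontrivial.
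\item We prove that both new terms are tight for TSCSF-B, up to a universal constant, for all $T$, all $\eta$ and all $N\ge3m$ (Theorem~\ref{thm:lower}).
\item We give a finite-time fairness guarantee that also covers requirements on the boundary of the feasible region (Theorem~\ref{thm:fair}).
\end{itemize}
The main tool is a bound on the loss caused by underestimating a single arm. It is expressed through the Mills ratio of the beta posterior and holds against any sequence of competing scores, so the coupling between queues, availability and learning does not affect it.

Section~\ref{sec:related} reviews earlier work. Sections~\ref{sec:problem} and~\ref{sec:alg} describe the problem and the algorithm. Section~\ref{sec:results} gives the upper bounds and Section~\ref{sec:tight} the lower bound, each with proof sketches. Section~\ref{sec:conclusion} concludes, and Appendix~\ref{sec:appendix} contains the complete proofs.

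\section{Related Works}\label{sec:related}

The bounds in this section are cumulative. For the classical bandit ($m=1$, no sleeping, no constraints), Agrawal and Goyal \cite{ag} proved $O(\sqrt{NT\ln T})$ regret for TS with beta priors, and matching bounds of order $\sqrt{NT\ln N}$ for Gaussian priors. Jin et al.\ \cite{jin22} improved the upper bound for beta priors to $O(\sqrt{NT\ln N})$, and modified sampling rules attain $O(\sqrt{NT})$ \cite{jin21,jin22}. These analyses compare every arm with one fixed best arm. In CSMAB-F the relevant ranking changes with the availability set and with queues that depend on past decisions.

For semi-bandits, UCB has regret $O(\sqrt{mNT\ln T})$ \cite{kveton15}, and $\Omega(\sqrt{mNT})$ is unavoidable even under a cardinality constraint \cite{toprank}. Problem-dependent bounds for TS are known for multiple plays \cite{komiyama} and for general action sets \cite{wang}. In the latter case beta priors can cause an exponential dependence on the dimension \cite{zhang}. The closest recent work is by Huang, Hu and Pan \cite{huang26}, who allow general action sets and adversarial availability but have no fairness constraints. They obtain $O(m\sqrt{NT}\ln T)$ for TS with inflated Gaussian samples and $O(\sqrt{mNT}\ln T)$ for a shared-seed variant. They also show that this variant suffers $\Omega(\sqrt{mNT\ln T})$ under a cardinality constraint. Our result shows that, under this constraint, exact beta posteriors avoid every logarithm of $T$.

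With fairness constraints, later work has mainly strengthened the guarantee on violations. Liu et al.\ \cite{liu21} obtain $\widetilde O(\sqrt T)$ regret and eventually zero violation, given a known Slater constant. Wu and Li \cite{wu} add a regularity requirement, and their regret bound retains the term $\sqrt{mNT\ln T}$. Problem-dependent bounds under linear constraints appear in \cite{liu22}. We do not aim at zero violation, and our bounds involve neither gaps nor a Slater constant.

Our proofs borrow several ideas. The drift argument follows \cite{neely,li}, and exchanging arms in pairs is standard for matroid bandits \cite{kveton14,wang}. Charging the rounds in which an arm is missed to the rounds in which it is pulled is due to \cite{ag}. Truncating this charge by a time-uniform confidence bound is due to \cite{jin22}, and the peeling is in the style of \cite{moss}. The lower bound uses the methods of Assouad \cite{assouad} and of Lai and Robbins \cite{lai}. What we add is the Mills ratio estimate, uniform over thresholds, and its use in both the upper and the lower bound.

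\section{Problem Formulation}\label{sec:problem}

We use the model of \cite{li,huang20}. Let $\mathcal N=\{1,\dots,N\}$ and $1\le m<N$. In round $t=0,\dots,T-1$ the agent observes an availability set $Z(t)\subseteq\mathcal N$, drawn independently from an unknown distribution $P_Z$. It pulls a set $A(t)\subseteq Z(t)$ with $|A(t)|\le m$. Each pulled arm $i$ reveals an independent Bernoulli variable $X_i(t)$ with unknown mean $u_i$ and pays $w_iX_i(t)$, where the weight $w_i\in[0,\wm]$ is known.

Write $x^+=\max\{x,0\}$, $d_i(t)=\mathbf 1[i\in A(t)]$ and $h_i(t)=\sum_{t'<t}d_i(t')$. For a given $\mathbf k\in[0,1]^N$, the fairness constraints are
\begin{equation}\label{eq:fair}
\liminf_{T\to\infty}\frac{\E[h_i(T)]}{T}\ge k_i\qquad\text{for all }i\in\mathcal N.
\end{equation}

Let $\mathcal X$ be the polytope of vectors $(\Pr(i\in A(t)))_{i\in\mathcal N}$ produced by randomized policies that look only at $Z(t)$. Under any policy, $\E[\mathbf h(T)]/T\in\mathcal X$. Hence (\ref{eq:fair}) can be met if and only if some $\mathbf x\in\mathcal X$ has $\mathbf x\ge\mathbf k$. We then call $\mathbf k$ \emph{feasible}, and we assume this throughout. The benchmark is
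\begin{equation}\label{eq:lp}
\mathrm{OPT}=\max\Big\{\sum_i w_iu_ix_i:\ \mathbf x\in\mathcal X,\ \mathbf x\ge\mathbf k\Big\}.
\end{equation}
Let $A^*(t)$ be the set chosen by a policy of this kind that attains (\ref{eq:lp}). The \emph{time-averaged regret} and the \emph{total violation} are
\[
\R(T)=\frac1T\sum_{t=0}^{T-1}\E\Big[\sum_{i\in A^*(t)}w_iu_i-\sum_{i\in A(t)}w_iu_i\Big],
\qquad
\V(T)=\sum_{i=1}^N\E\big[(Tk_i-h_i(T))^+\big].
\]

\section{Thompson Sampling with Beta Priors and Virtual Queues (TSCSF-B)}\label{sec:alg}

The algorithm of \cite{huang20} keeps two quantities for each arm. The first is the posterior of $u_i$ under a uniform prior. If $S_{i,s}$ denotes the number of successes in the first $s$ pulls of arm $i$, the sample in round $t$ is
\begin{equation}\label{eq:sample}
\theta_i(t)\sim\mathrm{Beta}(1+S_{i,s},\,1+s-S_{i,s}),\qquad s=h_i(t).
\end{equation}
The second is a virtual queue $Q_i(t)$ holding the pulls owed to the arm. The two are combined into a score:
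\begin{equation}\label{eq:score}
Q_i(t)=(tk_i-h_i(t))^+,\qquad \sigma_i(t)=\frac{Q_i(t)}{\eta}+w_i\theta_i(t).
\end{equation}
Scores are nonnegative, so the highest-scoring arms form a set of maximal total score. Ties are broken by any fixed rule. The value $\eta=\infty$ switches the queues off.

\begin{algorithm}[h]
\caption{TSCSF-B \cite{huang20}}
\begin{algorithmic}[1]
\REQUIRE $m$, weights $\mathbf w$, requirements $\mathbf k$, and $\eta\in(0,\infty]$.
\FOR{$t=0,1,\dots$}
\STATE Observe $Z(t)$ and draw independent samples (\ref{eq:sample}).
\STATE Pull the $\min\{m,|Z(t)|\}$ arms of $Z(t)$ with the largest scores (\ref{eq:score}).
\STATE Update the pull counts and success counts.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Results and Proofs}\label{sec:results}

The results are stated in terms of
\[
\kappa=\sum_{i=1}^N\min\{k_i,\tfrac12\},\qquad r=\min\{m,N-m\},\qquad
\Gamma=3\sqrt{rNT\Big(6+\ln\frac Nr\Big)}.
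\]
Feasibility gives $\kappa\le\min\{m,N/2\}$. Since $x(6+\ln(N/x))$ increases on $(0,N]$, all upper bounds remain true with $m$ in place of $r$.

\subsection{Fairness Satisfaction}

\begin{theorem}\label{thm:fair}
For every feasible $\mathbf k$, every finite $\eta>0$ and every $T\ge1$, TSCSF-B satisfies
\[
\V(T)\le 2\eta\wm N+\sqrt{2N(\kappa T+\eta\wm\Gamma)}.
\]
In particular, $\V(T)=O(\sqrt T)$ for fixed $\eta$, and (\ref{eq:fair}) holds.
\end{theorem}

\begin{proof}[Proof Sketch]
The drift inequality bounds the squared queue lengths, provided that the regret is not very negative. We show that (\ref{eq:lp}) always has optimal dual prices in $[0,\wm]$. One unit of violation therefore gains at most $\wm$ in reward, which leaves a quadratic inequality for $\V(T)$. See Appendix~\ref{app:fair}.
\end{proof}

\begin{remark}\label{rem:viol}
No algorithm can guarantee $\V(T)=o(\sqrt{mNT})$. Let $N/m\ge2$ be an integer and $T\ge N/m$. Split the arms into groups of size $m$, make one uniformly random group available in each round, and set $k_i=p=m/N$. Each arm is available $B\sim\mathrm{Bin}(T,p)$ times. For $1/T\le p\le1-1/T$ we have $\E|B-Tp|\ge\sqrt{Tp(1-p)/2}$ \cite{berend}. Hence $\V(T)\ge\frac N2\E|B-Tp|\ge\frac14\sqrt{mNT}$.
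\end{remark}

\subsection{Regret Bounds}

\begin{theorem}\label{thm:upper}
For every feasible $\mathbf k$, every $\eta\in(0,\infty]$ and every $T\ge1$, TSCSF-B satisfies
\[
\R(T)\le\frac{\kappa}{\eta}+\frac{3\wm\sqrt{rNT\,(6+\ln(N/r))}}{T}.
\]
\end{theorem}

\begin{proof}[Proof Sketch]
A drift argument gives the term $\kappa/\eta$. The remaining loss comes from pulled arms whose samples are too large, and from missed arms whose samples are too small.

The first kind is controlled by concentration. At most $r$ of the $N$ samples matter in a round, so selecting them costs a factor $\sqrt{\ln(N/r)}$, and no union bound over rounds is needed.

The second kind is harder, because a missed arm yields no data. Suppose an arm is pulled when its sample exceeds a threshold $\tau$, and let $G$ and $g$ be its posterior cdf and density. Log-concavity gives, for every level $y$ and every $\tau$,
\[
(y-\tau)^+\,G(\tau)\le\frac{G(y)}{g(y)}\,\big(1-G(\tau)\big).
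\]
So the expected loss below level $y$ between consecutive pulls is at most the Mills ratio $G(y)/g(y)$, however the threshold moves. After $s$ pulls, this ratio at $y=u_i-\varepsilon$ has mean at most $1/(4\varepsilon(s+1))$. Summing over $s$ from order $rT/N$ to $T$ produces $\ln(N/r)$ rather than $\ln T$. Smaller $s$ are handled by peeling. See Appendix~\ref{app:upper}.
\end{proof}

\begin{remark}
If (\ref{eq:old}) is below the trivial bound $m\wm$, then $T>16(N/m)\ln T$. This forces $T\ge68$ and $\ln T>\ln(N/m)+4$, so $9(6+\ln(N/m))<16\ln T$. Theorem~\ref{thm:upper} is then strictly stronger than (\ref{eq:old}), constants included.

We use neither (\ref{eq:old}) nor its proof. The treatment of the term $B_4$ in \cite{huang20} evaluates an arm's confidence radius at the number of times the \emph{oracle} has selected it, although the posterior changes only when the \emph{algorithm} pulls it. Lemma~\ref{lem:under} supplies the missing control of unpulled arms, so our argument also gives a complete proof of (\ref{eq:old}).
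\end{remark}

\begin{remark}
Independence of the availability sets enters the regret proof only through the drift argument. For $\eta=\infty$, the cumulative regret against the best available set of each round is at most $\wm\Gamma$ even if an adversary chooses $Z(t)$ from the history; see (\ref{eq:learn}).
\end{remark}

\begin{corollary}
Let $L=6+\ln(N/m)$ and $\eta=\sqrt{mT/N}/\wm$. On every feasible instance,
\[
T\R(T)\le 3.5\,\wm L^{1/2}\sqrt{mNT}\qquad\text{and}\qquad \V(T)\le4L^{1/4}\sqrt{mNT}.
\]
\end{corollary}

\begin{proof}
Using $\kappa\le m$ and $\Gamma\le3\sqrt{mNTL}$, the two theorems give the coefficients $1+3\sqrt L$ and $2+(2+6\sqrt L)^{1/2}$. Now use $L\ge6$.
\end{proof}

By \cite{toprank} and Remark~\ref{rem:viol}, both quantities have the optimal dependence on $T$.

\section{Tightness of the Upper Bound}\label{sec:tight}

\begin{theorem}\label{thm:lower}
Let $N\ge3m$, $T\ge1$, $\eta\in(0,\infty]$ and $\wm>0$. Over feasible instances with weights in $[0,\wm]$, TSCSF-B has
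\[
\sup\R(T)=\Theta\left(\min\Big\{m\wm,\ \frac m\eta+\frac{\wm\sqrt{mNT\ln(N/m)}}{T}\Big\}\right),
\]
where the implied constants are universal.
\end{theorem}

\begin{proof}[Proof Sketch]
For the term $m/\eta$, we construct an instance on which the queues force service in every second round, whether or not service is cheap in that round.

For the other term, we use the underestimation lemma in reverse. It shows that TS is very unlikely to neglect an arm whose mean is above the selection threshold. By a change of measure, TS cannot then let the threshold fall near the best mean until each inferior arm has had order $\Delta^{-2}\ln(N/m)$ pulls, where $\Delta$ is the gap. We choose $\Delta$ so that there are too few rounds for this. See Appendix~\ref{app:lower}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:lower} concerns TSCSF-B and is not a lower bound for all algorithms. The instance producing $\ln(N/m)$ has no sleeping arms and no fairness constraints, so this factor is caused by posterior sampling itself. For $m=1$, it gives the beta-prior counterpart of the lower bound in \cite{ag}.
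\end{remark}

\section{Conclusion}\label{sec:conclusion}

We determined the worst-case regret of TSCSF-B up to universal constants for $N\ge3m$, and bounded its fairness violation on every feasible instance. The upper bounds hold for all $m<N$, but we do not know whether they are tight when $m$ is close to $N$. It also remains to close the factor $L^{1/4}$ between the upper and lower bounds on the violation.

\appendix
\section{Appendix}\label{sec:appendix}

\subsection{Notations and Facts}

Sums over $t$ run from $0$ to $T-1$. We draw in advance an i.i.d.\ reward sequence for each arm, and let its $s$-th pull reveal the $s$-th entry. We also draw $\theta_i(t)$ for unavailable arms. Neither convention changes the law of the play. Let
\[
\nu_i(t)=Q_i(t)/\eta+w_iu_i\ge0
\]
be the score computed with the true mean.

Suppose $i\in Z(t)$, $|Z(t)|>m$ and $w_i>0$. Let $M_i(t)$ be the $m$-th largest score in $Z(t)\setminus\{i\}$, and define the \emph{threshold}
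\[
\tau_i(t)=\frac{M_i(t)-Q_i(t)/\eta}{w_i}.
\]
In all other cases put $\tau_i(t)=+\infty$. Then
\begin{equation}\label{eq:thr}
\theta_i(t)>\tau_i(t)\quad\Longrightarrow\quad i\in A(t).
\end{equation}
Let $\mathcal F_{i,t}$ be generated by all the reward sequences, the history before round $t$, the set $Z(t)$, and the samples $\theta_j(t)$ for $j\ne i$. Both $h_i(t)$ and $\tau_i(t)$ are $\mathcal F_{i,t}$-measurable. Given $\mathcal F_{i,t}$, the sample $\theta_i(t)$ still has the law (\ref{eq:sample}).

\begin{fact}[Hoeffding's maximal inequality \cite{hoeffding}]\label{f:hoeff}
If $S_s$ is the sum of the first $s$ of a sequence of i.i.d.\ Bernoulli($u$) variables and $b\ge0$, then $\Pr(\max_{s\le n}(S_s-su)\ge b)\le e^{-2b^2/n}$. The same holds for $su-S_s$.
\end{fact}

\begin{fact}[Beta distributions]\label{f:beta}
For integers $0\le j\le s$, the density and cdf of $\mathrm{Beta}(1+j,1+s-j)$ are
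\[
g(y)=(s+1)\Pr(\mathrm{Bin}(s,y)=j),\qquad G(y)=\Pr(\mathrm{Bin}(s+1,y)>j).
\]
The density is log-concave, and therefore so is $G$ \cite{bagnoli}.
\end{fact}

\begin{fact}[Change of measure; see \cite{gms}]\label{f:kl}
Let $P$ and $P'$ be the laws of the first $T$ rounds, samples included, on two instances that differ only in their means $\mathbf u$ and $\mathbf u'$. By the chain rule,
\[
\mathrm{KL}(P\|P')=\sum_i\E_P[h_i(T)]\,\kl(u_i,u_i'),
\]
where the Bernoulli divergence satisfies $\kl(p,q)\le\frac{(p-q)^2}{q(1-q)}$. The total variation distance is at most $\sqrt{\mathrm{KL}(P\|P')/2}$. For every event $E$, we have $\mathrm{KL}(P\|P')\ge P(E)\ln\frac1{P'(E)}-\ln2$.
\end{fact}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We need four lemmas, which are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}[Drift]\label{lem:drift}
Let $C=\sum_t\E\big[\sum_{i\in A^*(t)}\nu_i(t)-\sum_{i\in A(t)}\nu_i(t)\big]$. Then
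\[
T\R(T)+\frac1{2\eta}\sum_i\E[Q_i(T)^2]\le\frac{\kappa T}{\eta}+C.
\]
\end{lemma}

\begin{lemma}[Exchange]\label{lem:exchange}
Let $A'(t)\subseteq Z(t)$ with $|A'(t)|\le m$, and let $\varepsilon>0$. There is a set $B(t)\subseteq A(t)$ with $|B(t)|\le r$ such that
\[
\sum_{i\in A'(t)}\nu_i(t)-\sum_{i\in A(t)}\nu_i(t)\le
\wm\Big(r\varepsilon+\sum_{i\notin A(t)}(u_i-\varepsilon-\tau_i(t))^++\sum_{i\in B(t)}(\theta_i(t)-u_i)^+\Big).
\]
\end{lemma}

\begin{lemma}[Underestimation]\label{lem:under}
Let $\ell\ge0$, $n=Te^{-\ell}$ and $\varepsilon=\frac12\sqrt{(\ell+10)/n}$. For every arm $i$,
\[
\E\sum_t(1-d_i(t))\,(u_i-\varepsilon-\tau_i(t))^+\le0.6\sqrt{n(\ell+10)}.
\]
\end{lemma}

\begin{lemma}[Overestimation]\label{lem:over}
Fix $\mathcal I\subseteq\mathcal N$ and $1\le q\le|\mathcal I|$, and put $\ell=\ln(|\mathcal I|/q)$. For any random sets $B(t)\subseteq A(t)\cap\mathcal I$ with $|B(t)|\le q$,
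\[
\E\sum_t\sum_{i\in B(t)}(\theta_i(t)-u_i)^+\le\Big(1.62\sqrt{\ell+\sqrt2}+\sqrt2\Big)\sqrt{q|\mathcal I|T}.
\]
\end{lemma}

Take $\ell=\ln(N/r)$, so that $n=rT/N$ in Lemma~\ref{lem:under}, and use the $\varepsilon$ of that lemma. Sum Lemma~\ref{lem:exchange} over $t$ and take expectations. The first two terms in the bracket contribute at most
\[
rT\varepsilon+0.6N\sqrt{n(\ell+10)}=1.1\sqrt{rNT(\ell+10)}.
\]
The third is bounded by Lemma~\ref{lem:over} with $\mathcal I=\mathcal N$ and $q=r$. By the Cauchy--Schwarz inequality,
\begin{align*}
\Big(1.62\sqrt{\ell+\sqrt2}+1.1\sqrt{\ell+10}+\sqrt2\Big)^2
&\le\Big(\frac{1.62^2}{0.7}+\frac{1.1^2}{0.3}+1\Big)\Big(0.7(\ell+\sqrt2)+0.3(\ell+10)+2\Big)\\
&\le9(\ell+6).
\end{align*}
Hence, for any random sets $A'(t)\subseteq Z(t)$ of size at most $m$,
\begin{equation}\label{eq:learn}
\sum_t\E\Big[\sum_{i\in A'(t)}\nu_i(t)-\sum_{i\in A(t)}\nu_i(t)\Big]\le\wm\Gamma .
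\end{equation}
Lemmas~\ref{lem:exchange}--\ref{lem:over}, and thus (\ref{eq:learn}), allow $Z(t)$ to depend on the history before round $t$. Taking $A'(t)=A^*(t)$ gives $C\le\wm\Gamma$, and Lemma~\ref{lem:drift} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:fair}}\label{app:fair}

Put $c_i=w_iu_i$. For $\mathbf z\ge0$ let $F(\mathbf z)=\max_{\mathbf x\in\mathcal X}\mathbf z\cdot\mathbf x$. This is the expected sum of the $\min\{m,|Z|\}$ largest entries of $\mathbf z$ in a set $Z\sim P_Z$. By linear programming duality, some $\boldsymbol\lambda\ge0$ satisfies $\mathrm{OPT}=F(\mathbf c+\boldsymbol\lambda)-\boldsymbol\lambda\cdot\mathbf k$.

Write $\mathbf z=\mathbf c+\boldsymbol\lambda=\mathbf z'+\mathbf z''$, where $z_i'=\min\{z_i,\wm\}$ and $z_i''=(z_i-\wm)^+$. An ordering that sorts $\mathbf z$ also sorts $\mathbf z'$ and $\mathbf z''$, so $F(\mathbf z)=F(\mathbf z')+F(\mathbf z'')$. Feasibility gives $F(\mathbf z'')\ge\mathbf z''\cdot\mathbf k$. The vector $\boldsymbol\lambda'=\mathbf z'-\mathbf c=\boldsymbol\lambda-\mathbf z''$ lies in $[0,\wm]^N$, and
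\[
F(\mathbf c+\boldsymbol\lambda')-\boldsymbol\lambda'\cdot\mathbf k=\mathrm{OPT}-F(\mathbf z'')+\mathbf z''\cdot\mathbf k\le\mathrm{OPT}.
\]
Since $\E[\mathbf h(T)]/T\in\mathcal X$, it follows that
\[
T\R(T)=T\cdot\mathrm{OPT}-\mathbf c\cdot\E[\mathbf h(T)]\ge-\boldsymbol\lambda'\cdot\big(T\mathbf k-\E[\mathbf h(T)]\big)\ge-\wm\V(T).
\]
Also $\sum_i\E[Q_i(T)^2]\ge\V(T)^2/N$. Lemma~\ref{lem:drift} and $C\le\wm\Gamma$ now give
\[
\V(T)^2\le2\eta\wm N\,\V(T)+2N(\kappa T+\eta\wm\Gamma).
\]
For $a,b\ge0$, the inequality $x^2\le ax+b$ implies $x\le a+\sqrt b$, which is the stated bound. Finally, $\E[h_i(T)]\ge Tk_i-\V(T)$ gives (\ref{eq:fair}). \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $\ell=\ln(N/m)>1$. The upper bound follows from Theorem~\ref{thm:upper} and $\R(T)\le m\wm$.

Dividing the weights by $\wm$ and multiplying $\eta$ by $\wm$ does not change the play, so assume $\wm=1$. Let $\R^*=\sup\R(T)$. It suffices to prove, for a universal $c>0$, that
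\begin{equation}\label{eq:two}
\R^*\ge c\,m\min\{1,1/\eta\}\qquad\text{and}\qquad \R^*\ge c\,m\Delta,\quad\text{where }
\Delta=\min\Big\{\frac14,\sqrt{\frac{\ell e^\ell}{4000\,T}}\Big\}.
\end{equation}

\paragraph{A baseline bound.}
We first show that
\begin{equation}\label{eq:base}
\R^*\ge\frac{m}{16\sqrt T}.
\end{equation}
Take $\mathbf k=0$ and unit weights, and let the same $2m$ arms be available in every round. Group them into $m$ pairs. In each pair, one arm has mean $\frac12$ and the other has mean $\frac12+a$, where $a=1/(4\sqrt T)$. This gives $2^m$ instances.

By Fact~\ref{f:kl}, two instances that differ in one pair have divergence at most
\[
T\big(\kl(\tfrac12,\tfrac12+a)+\kl(\tfrac12+a,\tfrac12)\big)=Ta\ln\frac{1+2a}{1-2a}\le8Ta^2=\frac12 .
\]
Their total variation distance is thus at most $\frac12$. So for this pair $\{i,j\}$, the two expectations of $d_i(t)-d_j(t)$ differ by at most $1$. Averaged over the instances, the pull probability of the better arm of a pair therefore exceeds that of the worse arm by at most $\frac12$. Exactly $m$ arms are pulled per round, so on average at least $m/4$ of them are worse arms. Each costs $a$, which proves (\ref{eq:base}).

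\paragraph{The queue term.}
For $T<6$, the first inequality of (\ref{eq:two}) follows from (\ref{eq:base}), and for $\eta=\infty$ it is immediate. Let $T\ge6$, $\eta<\infty$ and $w=\min\{1,1/(2\eta)\}$.

Take three disjoint groups $\mathcal G_0,\mathcal G_1,\mathcal G_2$ of $m$ arms, with weights $0$, $w/2$ and $w$ respectively. All means are $1$. Put $k_i=\frac12$ on $\mathcal G_0$ and $k_i=0$ elsewhere. The availability set is $\mathcal G_0\cup\mathcal G_1$ or $\mathcal G_0\cup\mathcal G_2$ with equal probability. Pulling $\mathcal G_0$ in the first case and $\mathcal G_2$ in the second meets the constraints, so $\mathrm{OPT}\ge mw/2$.

Almost surely all samples lie in $(0,1)$. By induction on $t$, the arms of $\mathcal G_0$ have queue length $0$ in even rounds and are not pulled. In odd rounds they have queue length $\frac12$ and score $1/(2\eta)\ge w$, so they are all pulled. The algorithm thus earns $\frac34mw$ in expectation in even rounds and nothing in odd rounds. Hence
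\[
\R(T)\ge mw\Big(\frac12-\frac34\cdot\frac{T+1}{2T}\Big)\ge\frac{mw}{16}.
\]

\paragraph{The learning term.}
Let $z=\Delta^2T\le\ell e^\ell/4000$. If $z<10^8$, then (\ref{eq:base}) gives $\R^*\ge m\Delta/(16\cdot10^4)$. Assume $z\ge10^8$, which implies $e^\ell\ge32$.

Take $\mathbf k=0$, unit weights and $Z(t)=\mathcal N$. A set $\mathcal G$ of $m$ arms has mean $\frac12-\Delta$, and all other arms have mean $\frac12-2\Delta$. Let $P$ be the resulting law. Call a round \emph{low} if its $m$-th largest sample is at most $\frac12$. Let $E$ be the event that at least $T/2$ rounds are low. We claim that $P(E)\le\frac12$.

Suppose not. Some $j\notin\mathcal G$ has $\E[h_j(T)]\le mT/(N-m)\le2Te^{-\ell}$. By Markov's inequality, $P(h_j(T)>T/4)\le8e^{-\ell}\le\frac14$. So the event $E'=E\cap\{h_j(T)\le T/4\}$ has $P(E')\ge\frac14$.

Let $P'$ be the law when the mean of arm $j$ is raised to $u_j'=\frac12+\Delta$. On $E'$ there are at least $T/4$ low rounds in which $j$ is not pulled. In each of them, $\tau_j(t)$ is the $m$-th largest sample, so $u_j'-\tau_j(t)\ge\Delta$. Lemma~\ref{lem:under}, applied under $P'$ with $n=T$, gives
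\[
\frac{\Delta T}{4}P'(E')\le\E_{P'}\sum_t(1-d_j(t))(u_j'-\tau_j(t))^+\le(0.5+0.6)\sqrt{10T}\le3.5\sqrt T.
\]
Thus $P'(E')\le14/\sqrt z$. Since $\kl(\frac12-2\Delta,\frac12+\Delta)\le48\Delta^2$, Fact~\ref{f:kl} yields
\[
96\,ze^{-\ell}\ge\mathrm{KL}(P\|P')\ge\frac14\ln\frac{\sqrt z}{14}-\ln2>0.05\ln z,
\]
where the last step uses $z\ge10^8$. If $z\ge e^{\ell/2}$, the left side is at most $0.024\,\ell\le0.048\ln z$. If $z<e^{\ell/2}$, it is less than $96/z$. Both cases are contradictory, and the claim follows.

The expected number of rounds that are not low is therefore at least $T/4$. In such a round, all $m$ pulled arms have samples above $\frac12$. For an arm of $\mathcal G$, this means $\theta_i(t)-u_i>\Delta$. By Lemma~\ref{lem:over} with $\mathcal I=\mathcal G$, $q=m$ and $B(t)=A(t)\cap\mathcal G$, the expected number of such pulls from $\mathcal G$ is at most
\[
\frac{3.4\,m\sqrt T}{\Delta}=\frac{3.4\,mT}{\sqrt z}\le\frac{mT}8.
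\]
So at least $mT/8$ pulls in expectation fall outside $\mathcal G$, and $\R(T)\ge m\Delta/8$. This proves (\ref{eq:two}). \qed

\subsection{Proof of Lemmas}\label{app:lemmas}

\subsubsection{Proof of Lemma~\ref{lem:drift}}

Define
\[
e_i(t)=\tfrac12Q_i(t+1)^2-\tfrac12Q_i(t)^2-Q_i(t)\,(k_i-d_i(t)).
\]
Since $Q_i(t+1)\le(Q_i(t)+k_i-d_i(t))^+$, we have $e_i(t)\le\frac12(k_i-d_i(t))^2\le\frac12$.

If $d_i(t)=1$, then also $Q_i(t+1)\le Q_i(t)$, so $e_i(t)\le(1-k_i)\min\{Q_i(t),1\}$. At the pull with $h_i(t)=s$ we have $Q_i(t)\le(Tk_i-s)^+$, and $\sum_{s\ge0}\min\{(Tk_i-s)^+,1\}=Tk_i$. Therefore
\[
\sum_te_i(t)\le\tfrac12Tk_i^2+(1-k_i)Tk_i\le Tk_i.
\]
Together with $e_i(t)\le\frac12$, this gives $\sum_i\sum_te_i(t)\le\kappa T$.

The set $A^*(t)$ is independent of $Q_i(t)$ and contains $i$ with probability at least $k_i$. Telescoping from $Q_i(0)=0$, we obtain
\[
C\ge T\R(T)+\frac1\eta\sum_i\sum_t\E\big[Q_i(t)(k_i-d_i(t))\big]
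\ge T\R(T)+\frac1\eta\Big(\frac12\sum_i\E[Q_i(T)^2]-\kappa T\Big).
\]
This is the claim. \qed

\subsubsection{Proof of Lemma~\ref{lem:exchange}}

Drop the index $t$. If $|Z|\le m$, then $A=Z$ and the left side is at most zero, so take $B=\emptyset$.

Otherwise $|A|=m$. Choose $B\subseteq A\setminus A'$ with $|B|=|A'\setminus A|\le r$, and let $M$ be the smallest score in $A$. Since every $\nu_i$ is nonnegative,
\[
\sum_{i\in A'}\nu_i-\sum_{i\in A}\nu_i\le\sum_{i\in A'\setminus A}(\nu_i-M)+\sum_{i\in B}(M-\nu_i).
\]
For $i\in B$, we have $M-\nu_i\le\sigma_i-\nu_i\le\wm(\theta_i-u_i)^+$. For $i\in A'\setminus A$ with $w_i=0$, we have $\nu_i=\sigma_i\le M$. For $i\in A'\setminus A$ with $w_i>0$, we have $M_i=M$, so
\[
\nu_i-M=w_i(u_i-\tau_i)\le\wm\big(\varepsilon+(u_i-\varepsilon-\tau_i)^+\big).
\]
Adding these inequalities proves the lemma. \qed

\subsubsection{Proof of Lemma~\ref{lem:under}}

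Drop the index $i$. If $u=0$, every summand vanishes, because the arm is pulled whenever $\tau(t)<0$. So let $u>0$.

Let $G_s$ and $g_s$ be the posterior cdf and density after $s$ pulls. Define the Mills ratio $H_s(y)=G_s(y)/g_s(y)$ for $0<y\le u$, and put $H_s(y)=0$ for $y\le0$. The denominator is almost surely positive; for $y=u=1$ this is because $S_s=s$.

\paragraph{Step 1: charging missed rounds to pulls.}
For $0<\tau<y\le u$, concavity of $\ln G_s$ gives
\[
\frac{y-\tau}{H_s(y)}\le\ln\frac{G_s(y)}{G_s(\tau)}\le\frac1{G_s(\tau)}-1 .
\]
Hence
\begin{equation}\label{eq:mills}
(y-\tau)^+\,G_s(\tau)\le H_s(y)\,(1-G_s(\tau))
\end{equation}
for all $y\le u$ and all $\tau$, since the left side is zero in the remaining cases.

Let $y_0,y_1,\ldots\le u$ be any levels determined by the arm's reward sequence, and write $s=h(t)$. By (\ref{eq:thr}), $\Pr(d(t)=0\mid\mathcal F_{i,t})\le G_s(\tau(t))$. With (\ref{eq:mills}), this gives
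\[
\E\big[(1-d(t))(y_s-\tau(t))^+\,\big|\,\mathcal F_{i,t}\big]\le\E\big[d(t)H_s(y_s)\,\big|\,\mathcal F_{i,t}\big].
\]
Each value of $s$ occurs at no more than one pull. Therefore
\begin{equation}\label{eq:charge}
\E\sum_t(1-d(t))(y_{h(t)}-\tau(t))^+\le\sum_{s=0}^{T-1}\E[H_s(y_s)].
\end{equation}

\paragraph{Step 2: the mean of the Mills ratio.}
For constants $a>0$ and $b\ge0$, we claim that
\begin{align}
\E[H_s(u-a)]&\le\frac1{4a(s+1)},\label{eq:Ha}\\
\E\big[H_s(u)\,\mathbf 1[S_s\ge su-b]\big]&\le\frac{b+1+\frac14\sqrt{s+1}}{s+1}.\label{eq:Hb}
\end{align}
For (\ref{eq:Ha}), we may assume $y=u-a>0$. By the binomial theorem,
\begin{align*}
\E[H_s(y)]&=\int_0^y\E\Big[\Big(\frac xy\Big)^{S_s}\Big(\frac{1-x}{1-y}\Big)^{s-S_s}\Big]dx\\
&=\int_0^y\Big(\frac{ux}{y}+\frac{(1-u)(1-x)}{1-y}\Big)^sdx .
\end{align*}
The base of the last power is nonnegative and affine in $x$. It equals $1$ at $x=y$ and has slope $a/(y(1-y))\ge4a$. This proves (\ref{eq:Ha}).

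For (\ref{eq:Hb}), let $Y\sim\mathrm{Bin}(s+1,u)$. By Fact~\ref{f:beta}, when $S_s=j$ we have $g_s(u)=(s+1)\Pr(S_s=j)$ and $G_s(u)=\Pr(Y>j)$. The probability of $S_s=j$ cancels, so the left side of (\ref{eq:Hb}) is at most
\[
\frac1{s+1}\sum_{j\ge\lceil su-b\rceil}\Pr(Y>j)\le\frac{\E(Y-su+b)^+}{s+1}.
\]
Now use $\E Y\le su+1$ and $\E(Y-\E Y)^+\le\frac12\sqrt{\mathrm{Var}\,Y}\le\frac14\sqrt{s+1}$.

\paragraph{Step 3: choosing the levels.}
Let $J$ be the least nonnegative integer with $2^J>2^{-12}n$, and note that $2^J\le T$. For $0\le p<J$ define
\[
I_p=\{s:2^p\le s+1<2^{p+1}\},\qquad a_p=\tfrac12\,2^{-p/2},\qquad b_p=\sqrt{2^p\ln(T/2^p)}.
\]
Let $E_p$ be the event that $S_s<su-b_p$ for some $s\in I_p$. By Fact~\ref{f:hoeff}, $\Pr(E_p)\le2^p/T$. Put
\[
y_s=\begin{cases}u-a_p\mathbf 1[E_p],& s\in I_p,\ p<J,\\ u-\varepsilon,& s+1\ge2^J.\end{cases}
\]
Then $u-\varepsilon\le y_s+\sum_{p<J}a_p\mathbf 1[E_p]$ for every $s$. By (\ref{eq:charge}), the quantity in the lemma is at most
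\begin{equation}\label{eq:split}
\sum_{p<J}\Big(Ta_p\Pr(E_p)+\sum_{s\in I_p}\E[H_s(y_s)]\Big)+\sum_{s=2^J-1}^{T-1}\E[H_s(u-\varepsilon)].
\end{equation}
By (\ref{eq:Ha}), the last sum is at most
\[
\frac{1+\ln(T/2^J)}{4\varepsilon}\le\frac{1+\ell+12\ln2}{4\varepsilon}\le\frac12\sqrt{n(\ell+10)}.
\]

For $s\in I_p$, we have $H_s(y_s)\le H_s(u)\mathbf 1[S_s\ge su-b_p]+H_s(u-a_p)$. Also $\sum_{s\in I_p}\frac1{s+1}\le1$. By (\ref{eq:Ha}) and (\ref{eq:Hb}), the $p$-th term of (\ref{eq:split}) is therefore at most
\[
\tfrac12\,2^{p/2}+\Big(b_p+1+\tfrac{\sqrt2}{4}\,2^{p/2}\Big)+\tfrac12\,2^{p/2}\le f(2^p),
\qquad f(x)=\sqrt x\Big(\sqrt{\ln(T/x)}+2.36\Big).
\]
The function $f$ increases on $(0,T/e]$, and $2^{J-1-j}\le2^{-12-j}n$ for $0\le j<J$. Hence
\[
\sum_{p<J}f(2^p)\le\frac{\sqrt n}{64}\sum_{j\ge0}2^{-j/2}\Big(\sqrt{\ell+(12+j)\ln2}+2.36\Big).
\]
The weights $2^{-j/2}$ sum to $2+\sqrt2$, and the weighted mean of $j$ is $1+\sqrt2$. Since $(13+\sqrt2)\ln2<10$, Jensen's inequality bounds the right side by
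\[
\frac{2+\sqrt2}{64}\sqrt n\,\big(\sqrt{\ell+10}+2.36\big)\le0.1\sqrt{n(\ell+10)}.
\]
Adding the two parts of (\ref{eq:split}) proves the lemma. \qed

\subsubsection{Proof of Lemma~\ref{lem:over}}

Let $\mu_{i,s}=S_{i,s}/(s+1)$. In sums over rounds we write $s$ for $h_i(t)$. We bound the two terms of
\[
(\theta_i(t)-u_i)^+\le(\theta_i(t)-\mu_{i,s})^++(\mu_{i,s}-u_i)^+
\]
separately. Since $B(t)\subseteq A(t)$, each pair $(i,s)$ occurs at most once in $\sum_t\sum_{i\in B(t)}$.

\paragraph{Sampling error.}
Let $\xi_i(t)=2(s+1)\big((\theta_i(t)-\mu_{i,s})^+\big)^2$. By Facts~\ref{f:hoeff} and~\ref{f:beta}, given the past, $\theta_i(t)>\mu_{i,s}+a$ has probability at most $e^{-2(s+1)a^2}$ for every $a\ge0$. So $\Pr(\xi_i(t)>x)\le e^{-x}$, and
\[
\E\sum_{i\in B(t)}\xi_i(t)^2\le\int_0^\infty2x\min\{q,|\mathcal I|e^{-x}\}\,dx=q(\ell^2+2\ell+2)\le q(\ell+\sqrt2)^2 .
\]
If arm $i$ belongs to $n_i$ of the sets $B(t)$, then $\sum_in_i\le qT$. By concavity,
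\[
\sum_t\sum_{i\in B(t)}(s+1)^{-2/3}\le\sum_{i\in\mathcal I}3n_i^{1/3}\le3|\mathcal I|^{2/3}(qT)^{1/3}.
\]
H\"older's inequality with exponents $4$ and $4/3$ now gives
\begin{align*}
\E\sum_t\sum_{i\in B(t)}\sqrt{\frac{\xi_i(t)}{2(s+1)}}
&\le\frac1{\sqrt2}\Big(qT(\ell+\sqrt2)^2\Big)^{1/4}\Big(3|\mathcal I|^{2/3}(qT)^{1/3}\Big)^{3/4}\\
&\le1.62\sqrt{q|\mathcal I|T(\ell+\sqrt2)}.
\end{align*}

\paragraph{Estimation error.}
We have $\mu_{i,0}=0$. For $s\ge1$ and $x>0$, Fact~\ref{f:hoeff} gives $\Pr(\mu_{i,s}-u_i>x)\le e^{-2sx^2}$, and these bounds sum to at most $1/(2x^2)$. For any $a>0$, it follows that
\[
\E\sum_t\sum_{i\in B(t)}(\mu_{i,s}-u_i)^+\le qTa+|\mathcal I|\int_a^\infty\frac{dx}{2x^2}=qTa+\frac{|\mathcal I|}{2a}.
\]
With $a=\sqrt{|\mathcal I|/(2qT)}$, the right side equals $\sqrt{2q|\mathcal I|T}$. Adding the two bounds proves the lemma. \qed

\end{document}
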